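# The Order of Moves in the Best Response Algorithm for Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous best responses converge in an $m$-strongly monotone game with $N$ agents if $m>L\sqrt{N-1}$, where $L$ measures the coupling between one agent and the rest. We ask whether the factor $\sqrt{N-1}$ disappears when the agents take turns, and answer this for games with bilinear coupling, convex own costs and convex constraints. If every mover is drawn uniformly and independently, then $m>\sqrt2L$ gives exponential convergence for all $N$. Under a common curvature bound, $m>L$ suffices, and no order of moves does better. The improvement depends on letting agents move again soon after their last move. If recent movers are less likely to be drawn, by any fixed factor, then $m$ must again be of order $L\sqrt N$. This covers round robin and random reshuffling. For time-varying games, we bound the equilibrium tracking error and the dynamic regret of the uniform order under conditions that do not involve $N$.

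## I. Introduction

In the best response algorithm, an agent observes the other agents and minimizes its own cost. The algorithm has no step size, so its stability depends only on the game and on who moves when. Wang, Shen, Zavlanos and Johansson [1] studied simultaneous moves in strongly monotone games [2]. They proved convergence, and tracking bounds for time-varying games, under the condition $m>L\sqrt{N-1}$. Their evidence that the condition is tight is a game with two agents. This leaves open whether the factor $\sqrt{N-1}$ is due to the number of agents or to the timing of their moves.

Most guarantees for sequential or randomized best responses require a potential or a contraction property [3]–[6]. Similarly, randomized Gauss–Seidel is known to converge for symmetric positive definite systems [7] and for generalized diagonally dominant systems [8]. Strong monotonicity alone suffices for some other algorithms. Latafat, Tatarenko and Bemporad [9] add a proximal term and a correction step. Parise and Ozdaglar [5] and Ghosh [10] let actions drift continuously toward best responses. In particular, [10] proves convergence of the continuous dynamics for bilinear coupling and gives cycles for nonlinear coupling.

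Randomness is also known to help. Random updates can stabilize an unstable linear iteration, and mean-square stability can be tested through a lifted matrix [11]. In random finite games, a random order finds pure equilibria that a cyclic order misses [12]. These results give no convergence condition in terms of $m$ and $L$.

In this paper, we prove two results for games with bilinear coupling. First, the uniform order removes the factor $\sqrt{N-1}$ (Theorem 1). This covers games without a potential whose best response map has spectral radius of order $\sqrt N$. Second, every order with a fixed bias against recent movers brings the factor back (Theorem 2). Thus drawing movers with replacement tolerates couplings of order $\sqrt N$ times stronger than drawing them without replacement. To our knowledge, both results are new. We then extend the first to time-varying games.

Our proofs borrow several tools. The Lyapunov function combines the Nash gap, used for continuous dynamics in [10], [13], with a Lur'e–Postnikov term of the kind used for neural networks [14]. The lower bound adapts Herman's subharmonicity method for Lyapunov exponents [15]. Second-moment recursions like the one in Theorem 3 appear in [11].

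Section II sets up the problem. Sections III and IV treat time-invariant and time-varying games. Section V works out an example, and Section VI concludes.

## II. Preliminaries and Problem Definition

### A. Games with Bilinear Coupling

There are $N\ge2$ agents. Agent $i$ chooses $x_i$ in a nonempty closed convex set $\mathcal X_i\subseteq\mathbb R^{n_i}$ and has cost

$$
\mathcal C_i(x)=f_i(x_i)+\Big\langle x_i,\sum_{j\ne i}B_{ij}x_j\Big\rangle+g_i(x_{-i}),\tag{1}
$$

where $f_i$ is convex and differentiable. This class contains linear-quadratic network games, Cournot games with linear demand, and the examples of [1]. Write $\mathcal X=\prod_i\mathcal X_i$, and let $B$ be the block matrix $(B_{ij})$ with $B_{ii}=0$.

We assume throughout that the game is $m$-strongly monotone:

$$
\sum_i\langle\nabla_i\mathcal C_i(x)-\nabla_i\mathcal C_i(x'),x_i-x_i'\rangle\ge m\|x-x'\|^2\qquad(x,x'\in\mathcal X).
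$$

It then has a unique Nash equilibrium $x^*$, and each $f_i$ is $m$-strongly convex on $\mathcal X_i$. We use two bounds on the coupling.

- **(R)** Every block row of $B$ has operator norm at most $L$.
- **(C)** Every block column of $B$ has operator norm at most $L$.

Condition (R) is the Lipschitz assumption of [1] and limits the influence of the others on one agent. Condition (C) limits the influence of one agent on the others. The two agree when $B^\top=\pm B$, and for scalar actions when $|B_{ij}|=|B_{ji}|$. Under (R) we have $\|Bx\|^2\le L^2\sum_i\|x_{-i}\|^2$. By transposition, either condition therefore gives

$$
\|B\|\le\rho m,\qquad \rho:=L\sqrt{N-1}/m .
$$

Fix $\nu\ge0$ such that $\langle v,Bv\rangle\ge-\nu\|v\|^2$ for all $v$. One may always take $\nu=\rho m$. We say that the game has *uniform curvature* if every $f_i$ is $(m+\nu)$-strongly convex. This holds with $\nu=0$ when $B$ is skew-symmetric. It also holds whenever $m$ comes from the usual estimate $m=d-\nu$, where $d$ is a common strong convexity modulus of the $f_i$.

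### B. Problem Definition

At episode $t$, one agent $i_t$ moves:

$$
x_{i_t,t+1}=\arg\min_{v\in\mathcal X_{i_t}}\mathcal C_{i_t,t}(v,x_{-i_t,t}),\qquad x_{j,t+1}=x_{j,t}\quad(j\ne i_t).\tag{2}
$$

The costs $\mathcal C_{i,t}$ have the form (1), and their sequence is fixed in advance. An *order* is a possibly random sequence $(i_t)$ whose law does not depend on the game or the actions. In the *uniform order*, the $i_t$ are independent and uniform on $\{1,\dots,N\}$. *Round robin* repeats $1,\dots,N$. *Random reshuffling* uses a fresh uniform permutation in each sweep of $N$ episodes.

Let $x_t^*$ be the equilibrium at episode $t$. Following [1], we measure performance by

$$
\mathrm{Err}(T)=\sum_{t=1}^T\|x_t-x_t^*\|^2,\qquad
\mathrm{DR}_i(T)=\sum_{t=1}^T\Big(\mathcal C_{i,t}(x_t)-\min_v\mathcal C_{i,t}(v,x_{-i,t})\Big),
$$

and variation by

$$
V_T=\sum_{t=1}^T\|x_{t+1}^*-x_t^*\|^2,\qquad W_T=\sum_{t=1}^Tw_t,\quad w_t=\sum_i\sup_{\mathcal X}|\mathcal C_{i,t+1}-\mathcal C_{i,t}|.
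$$

We want to know how large $m/L$ must be for a given order to succeed in all such games.

## III. Time-Invariant Games

Under (R), a best response $y_i$ to $x_{-i}$ satisfies $\|y_i-x_i^*\|\le\rho\max_j\|x_j-x_j^*\|$. Hence $m>L\sqrt{N-1}$ suffices for any order in which every agent moves infinitely often. We begin with two simple limits on improving this condition.

**Proposition 1.** *Consider scalar quadratic games with uniform curvature that satisfy (R) and (C).*

*(i) If $m\le L$, there is such a game and an initial point from which no sequence of movers converges to $x^*$.*

*(ii) If $m\le L\sqrt{N-1}$, there is such a game and an initial point from which round robin does not converge to $x^*$.*

*Proof.* Take $\mathcal X_i=\mathbb R$, $f_i(x_i)=mx_i^2/2$ and a skew-symmetric $B$, so that $x^*=0$. Start with all actions equal to $1$.

For (i), use the two-agent example of [1], with $B_{12}=-B_{21}=L$ and all other entries zero. The actions of agents 1 and 2 always have modulus at least $1$.

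For (ii), let $B_{ij}=b\operatorname{sign}(j-i)$ with $b=L/\sqrt{N-1}$. Agent $i$ responds with $\frac bm(\sum_{j<i}x_j-\sum_{j>i}x_j)$. By induction, each move reverses the sign of the mover's action and gives it modulus $\frac bm\sum_{j\ne i}|x_j|$. After $k$ sweeps, all moduli are at least $\rho^k\ge1$. ∎

The uniform order attains the limit in (i). To state this, define the Nash gap

$$
\Gamma(x)=\sum_i\Big(\mathcal C_i(x)-\min_v\mathcal C_i(v,x_{-i})\Big).
$$

**Theorem 1.** *Suppose that (C) holds, together with one of the following conditions:*

*(a) $m>\sqrt2L$. In this case let $c=\frac12-L^2/m^2$.*

*(b) $m>L$ and the game has uniform curvature. In this case let $c=\frac14(1-L/m)^2$.*

*Then, under the uniform order, $x_t\to x^*$ almost surely, and*

$$
\mathbb E\|x_t-x^*\|^2\le\frac{\Gamma(x_1)+(m+\nu)\|x_1-x^*\|^2}{cm}\,(1-\lambda)^{t-1},\qquad \lambda=\frac{cm}{(m+\nu)N}.
$$

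*Proof.* In case (a), put $d=m$ and $\beta=0$. In case (b), put $d=m+\nu$ and $\beta=L/d$. In both cases each $f_i$ is $d$-strongly convex. Let

$$
\alpha=1-\beta,\qquad\gamma=\alpha\big(m(1+\beta)-2\beta d\big),
$$

and note that $|\gamma|\le m$. Define the nonnegative functions

$$
\Phi(x)=\sum_i\big(\mathcal C_i(x_i,x_{-i}^*)-\mathcal C_i(x^*)\big),\qquad
Q(x)=\sum_i\Big(\mathcal C_i(x_i^*,x_{-i})-\min_v\mathcal C_i(v,x_{-i})\Big).
$$

Our Lyapunov function is

$$
U(x)=\alpha Q(x)+\beta\Gamma(x)+\alpha\beta\Phi(x)+\tfrac\gamma2\|x-x^*\|^2.\tag{3}
$$

We will show that

$$
cm\|x-x^*\|^2\le U(x)\le\Gamma(x)+(m+\nu)\|x-x^*\|^2,\tag{4}
$$

$$
\mathbb E[U(x_{t+1})\mid x_t]\le(1-\lambda)U(x_t).\tag{5}
$$

These imply the stated bound. The bound is summable in $t$, which gives almost sure convergence.

*Step 1: normalization.* Translations preserve the form (1), so assume that $x^*=0$ and $f_i(0)=0$. Then $\Phi(x)=\sum_if_i(x_i)$. The equilibrium condition reads $\langle\nabla\Phi(0),x\rangle\ge0$ on $\mathcal X$, so $\Phi(x)\ge\frac d2\|x\|^2$.

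Let $\Phi^*(u)=\max_{v\in\mathcal X}\{\langle u,v\rangle-\Phi(v)\}$. By strong convexity, its gradient is the maximizer and is $1/d$-Lipschitz. For $x\in\mathcal X$, write

$$
u=-Bx,\qquad y=\nabla\Phi^*(u),\qquad\delta=y-x,\qquad Z=\|x\|^2+\|y\|^2.
$$

Thus $y$ is the vector of best responses to $x$, and

$$
Q(x)=\Phi^*(u)\le\langle y,u\rangle,\qquad
\Gamma(x)=\Phi(x)+Q(x)-\langle x,u\rangle=\Phi(x)-\Phi(y)+\langle\delta,u\rangle.\tag{6}
$$

Optimality of $y$ gives $\langle y,u\rangle\ge\langle\nabla\Phi(y),y\rangle\ge\langle\nabla\Phi(y)-\nabla\Phi(0),y\rangle$. Strong monotonicity and strong convexity therefore yield

$$
\langle y,u+By\rangle\ge m\|y\|^2,\qquad\langle y,u\rangle\ge d\|y\|^2,\qquad\Gamma(x)\ge\tfrac d2\|\delta\|^2.\tag{7}
$$

Since $\langle x,u\rangle\le\nu\|x\|^2$, equation (6) gives $\Phi+Q\le\Gamma+\nu\|x\|^2$. This proves the upper bound in (4). The lower bound follows from

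$$
U\ge\tfrac12(\alpha\beta d+\gamma)\|x\|^2\ge\tfrac\alpha2(m-\beta d)\|x\|^2\ge cm\|x\|^2.
$$

*Step 2: one random move.* For a function $\varphi$, let $\mathcal A\varphi(x)=\sum_j(\varphi(y_j,x_{-j})-\varphi(x))$. The expected change of $\varphi$ in one episode is $\mathcal A\varphi/N$. By separability,

$$
\mathcal A\|x\|^2=\|y\|^2-\|x\|^2,\qquad\mathcal A\Phi=\Phi(y)-\Phi(x).
$$

A move of agent $j$ changes $u$ by $-B_{\cdot j}\delta_j$, which has norm at most $L\|\delta_j\|$. Smoothness of $\Phi^*$ gives

$$
\mathcal AQ\le-\langle y,B\delta\rangle+\tfrac{L^2}{2d}\|\delta\|^2,\qquad\text{where } B\delta=u+By.\tag{8}
$$

Because $B_{jj}=0$, we have $\mathcal A\langle x,Bx\rangle=\langle\delta,Bx\rangle+\langle x,B\delta\rangle$. Adding these expressions and using (6), we obtain

$$
\mathcal A\Gamma\le-\Gamma-\langle\delta,B\delta\rangle+\tfrac{L^2}{2d}\|\delta\|^2.\tag{9}
$$

*Step 3: case (a).* Here $U=Q+\frac m2\|x\|^2$. Let $S=\langle y,u+By\rangle-m\|y\|^2$, which is nonnegative by (7). From (8) and $\|\delta\|^2\le2Z$, we get $\mathcal AU\le-S-cmZ$. Moreover, $Q\le\langle y,u\rangle\le S+(m+\nu)\|y\|^2$, so $U\le S+(m+\nu)Z$. Hence $\mathcal AU\le-N\lambda U$, which is (5).

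*Step 4: case (b).* For every quadratic form $q$,

$$
\alpha q(y)+\beta q(\delta)=q(y-\beta x)+\alpha\beta q(x).\tag{10}
$$

Combine the formulas of Step 2 and apply (10) to $q(v)=\langle v,Bv\rangle$. By (6), we have $\langle x,u\rangle+\Phi(y)-\Phi(x)=\langle y,u\rangle-\Gamma$. Therefore

$$
\mathcal AU\le-\alpha^2\langle y,u\rangle-(1-\alpha^2)\Gamma+\nu\|y-\beta x\|^2+\tfrac{d\beta^2}2\|\delta\|^2+\tfrac\gamma2\big(\|y\|^2-\|x\|^2\big).
$$

This time let

$$
S=\alpha^2\big(\langle y,u\rangle-d\|y\|^2\big)+(1-\alpha^2)\big(\Gamma-\tfrac d2\|\delta\|^2\big)\ge0.
$$

Expand $\|y-\beta x\|^2$ by (10) and substitute $\nu=d-m$. Collecting terms gives

$$
\mathcal AU\le-S-\tfrac{\alpha^2m}2Z-\beta(m-L)\|\delta\|^2.
$$

On the other hand, (6) gives

$$
U=\alpha^2Q+(1-\alpha^2)\Gamma+\alpha\beta\langle x,u\rangle+\tfrac\gamma2\|x\|^2\le S+2dZ.
$$

Thus $\mathcal AU\le-\frac{\alpha^2m}{4d}U$. Since $\alpha\ge1-L/m$, this proves (5). ∎

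The gain comes from (8). Its first-order term can be as large as $\|B\|$ allows, but monotonicity fixes its sign. Its second-order term involves only one column of $B$ at a time. By Proposition 1(i), the uniform order has the best possible threshold among games with uniform curvature.

**Remark 1.** For unconstrained quadratic games, the rate $(1-\lambda)^t$ also holds with (R) in place of (C), with a different prefactor. Let $D$ be the block diagonal matrix of the Hessians of the $f_i$, let $J=D+B$, and let $\Pi_i$ project onto block $i$. A move of agent $i$ multiplies the error by $R_i=I-\Pi_iD^{-1}J$. The game with coupling $B^\top$ satisfies (C) with the same parameters, and its matrices $R_i'$ obey $R_i=J^{-1}(R_i')^\top J$. Hence

$$
R_{i_t}\cdots R_{i_1}=J^{-1}(R'_{i_1}\cdots R'_{i_t})^\top J.
$$

Reversing $(i_1,\dots,i_t)$ preserves its law. Theorem 1, applied to each basis vector, shows that the expected squared Frobenius norm of this product is $O((1-\lambda)^t)$.

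The uniform order often selects an agent that has just moved and has little to correct. We now show that these turns cannot be made rarer.

Fix $\varepsilon\in(0,\frac12]$ and let $k=\lceil\varepsilon N\rceil$. Before each episode, rank the agents that have already moved by the time of their last move, latest first. Call an agent *recent* if its rank is at most $k$. An order is *$(\theta,\varepsilon)$-spaced* if there are numbers $\theta_t\in[0,2]$ with $\limsup_T\frac1T\sum_{t\le T}\theta_t\le\theta$ such that

$$
\Pr(i_t=i\mid i_1,\dots,i_{t-1})\le\theta_t/N\qquad\text{for every recent agent }i.
$$

The uniform order is $(1,\varepsilon)$-spaced, and round robin is $(0,\frac12)$-spaced. Random reshuffling is $(\frac23,\frac14)$-spaced: take $\theta_t=\frac43$ in the first $k$ episodes of each sweep and $\theta_t=0$ in the others.

**Theorem 2.** *For every $\theta\in[0,1)$ and $\varepsilon\in(0,\frac12]$, there are $c_0>0$ and $N_0$ with the following property. For every $N\ge N_0$ and every $(\theta,\varepsilon)$-spaced order, there is a quadratic game with $\mathcal X_i=\mathbb R^2$ and uniform curvature that satisfies (R), (C) and*

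$$
m\ge c_0L\sqrt{N-1},
$$

*and there is an initial point from which $\limsup_t\|x_t-x^*\|^{1/t}>1$ with positive probability.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For a parameter $z$ with $\operatorname{Re}z>0$, let $b=z/N$ and

$$
\mathcal C_i(x)=\tfrac12|x_i|^2-\operatorname{Re}\Big(\bar x_i\,b\sum_{j\ne i}x_j\Big).\tag{11}
$$

The best response is $b\sum_{j\ne i}x_j$. We study the dynamics for all such $z$ and choose a strongly monotone game at the end.

Start every action at $1/N$. Let $s_t$ be the sum of the actions after $t$ moves, so $s_0=1$. Let $v_t$ be the action that is replaced at episode $t$. Then

$$
s_t=(1+b)(s_{t-1}-v_t),\qquad x_{i_t,t+1}=\tfrac b{1+b}s_t.\tag{12}
$$

For each sequence of movers, $s_T$ is a polynomial in $z$. Define

$$
h_T(z)=\frac NT\,\mathbb E\log|s_T(z)|-N\log|1+z/N|.
$$

Let $\eta=(1-\theta)/5$. Choose a real $z_0\ge12/\varepsilon$ with $z_0e^{-\varepsilon z_0/4}\le\eta/2$, and set $N_0=\lceil2z_0/\eta\rceil$. We write $\mathbb E_t$ for expectation given $i_1,\dots,i_{t-1}$.

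*Step 1: an upper bound on the half-plane.* For $\sigma>0$, put

$$
r=|1+b|(1+\sigma/N),\qquad M_t=\max_{0\le j\le t}r^{-j}|s_j|\ge1.
$$

If $i_t$ moves for the first time, then (12) gives $M_t\le2M_{t-1}$. This happens at most $N$ times. If $i_t$ last moved at episode $t-g$, then $s_t=(1+b)s_{t-1}-bs_{t-g}$, so

$$
M_t\le(1+|b|r^{-g})M_{t-1}.
$$

An agent of rank $j$ has $g\ge j$. Set $r^{-g}=0$ for first moves. Since $r\ge1+\sigma/N$,

$$
\mathbb E_t\,r^{-g}\le\frac2N\sum_{j\ge1}r^{-j}+r^{-k}\le\frac2\sigma+\frac1{\varepsilon\sigma}\le\frac2{\varepsilon\sigma}.
$$

From $|s_T|\le r^TM_T$ we obtain $h_T(z)\le\sigma+2|z|/(\varepsilon\sigma)+N^2/T$. The choice $\sigma=\sqrt{|z|/\varepsilon}$ gives

$$
h_T(z)\le3\sqrt{|z|/\varepsilon}+N^2/T.\tag{13}
$$

*Step 2: a lower bound at $z_0$.* Let $z=z_0$. Then $b\le\eta/2$, $bk\ge12$ and $b/(1+b)\ge1/N$. By induction in (12), $s_t$ is nondecreasing, and after $t$ moves all actions lie in $[\frac1N,\frac b{1+b}s_t]$. In particular, an action chosen later is at least as large as one chosen earlier.

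Consider an agent that is not recent at episode $t$. Either it has never moved, or $k$ other agents have moved since it did. In both cases its action is at most $s_{t-1}/k$. For $t>k$, its action is also at most $b\,s_{t-k-1}$. The actions of the recent agents sum to at most $s_{t-1}$. Hence $q_t=v_t/s_{t-1}$ satisfies

$$
\mathbb E_tq_t\le\frac2N+\frac1k\le\frac b4,\qquad
\mathbb E_tq_t\le\frac{\theta_t}N+b\,\frac{s_{t-k-1}}{s_{t-1}}\quad(t>k).\tag{14}
$$

Since $q_t\le b/(1+b)$, we have $(1-q_t)^{-1}\le1+(1+b)q_t$. The first bound in (14) then gives

$$
\mathbb E_t\frac{s_{t-1}}{s_t}\le\frac1{1+b}+\frac b4\le1-\frac b4.
$$

Iterating over $k$ episodes yields $\mathbb E[s_{t-k-1}/s_{t-1}]\le e^{-\varepsilon z_0/4}$. The second bound in (14) now gives $N\,\mathbb Eq_t\le\theta_t+\eta/2$ for $t>k$.

By (12), $h_T(z_0)=\frac NT\sum_{t\le T}\mathbb E\log(1-q_t)$. Using $\log(1-q_t)\ge-(1+b)q_t$, we conclude that

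$$
\liminf_Th_T(z_0)\ge-(1+b)(\theta+\eta/2)\ge-\theta-\eta.\tag{15}
$$

*Step 3: transfer to a vertical line.* Let $a=1-\eta$. On the line $z=a+\mathrm i\omega$, let $\mu$ be the Cauchy distribution with density

$$
\frac{z_0-a}{\pi\big((z_0-a)^2+\omega^2\big)}.
$$

The Poisson formula for a half-plane gives $\int\log|z-\zeta|\,d\mu(z)=\log|z_0-\zeta|$ when $\operatorname{Re}\zeta\le a$. For every other $\zeta$, reflection in the line shows that the integral is at least $\log|z_0-\zeta|$.

Each of the finitely many possible polynomials $s_T$ is nonzero, because $s_T(z_0)\ge1$. Factor them, and use the equality case for $1+z/N$. This gives $h_T(z_0)\le\int h_T\,d\mu$.

Let $h=\limsup_Th_T$. By (13), the functions $h_T$ have a common $\mu$-integrable upper bound. The reverse Fatou lemma and (15) give

$$
\int h\,d\mu\ge-\theta-\eta.\tag{16}
$$

Choose $\Omega$, depending only on $\theta$ and $\varepsilon$, such that

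$$
\int_{|z|>\Omega}\big(1+3\sqrt{|z|/\varepsilon}\big)\,d\mu\le\eta.
$$

If $h\le-\theta-3\eta$ at every point of the line with $|z|\le\Omega$, then (13) gives $\int h\,d\mu\le-\theta-2\eta$, contradicting (16). So some $z$ with $\operatorname{Re}z=a$ and $|z|\le\Omega$ has $h(z)>-\theta-3\eta=\eta-a$. Since $N\log|1+z/N|\ge a-\frac1{2N}\ge a-\eta$, this $z$ satisfies

$$
\limsup_T\tfrac1T\,\mathbb E\log|s_T(z)|>0.
$$

*Step 4: the game.* Fix this $z$. The largest modulus of an action grows by a factor of at most $\max(1,|z|)$ per episode, so $\frac1T\log|s_T|$ is bounded above. A second use of the reverse Fatou lemma shows that $\limsup_T\frac1T\log|s_T|>0$ with positive probability. Since $|s_T|\le\sqrt N\|x_{T+1}\|$, this is the claimed growth.

The symmetric part of the coupling matrix of (11) is $-\frac aN(\mathbf 1\mathbf 1^\top-I)\otimes I_2\succeq-aI$. The game therefore has uniform curvature with $\nu=a$ and $m=\eta$, and its equilibrium is $0$. Conditions (R) and (C) hold with $L=|z|\sqrt{N-1}/N\le\Omega/\sqrt{N-1}$. We may take $c_0=\eta/\Omega$. ∎

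Informally, the sum of the actions in (11) grows at rate $\operatorname{Re}z$ per sweep, and discarding old actions damps it. Strong monotonicity allows $\operatorname{Re}z$ to be almost $1$, and the uniform order supplies damping $1$. When the sum rotates quickly, only the newest actions are aligned with it, so the damping falls to about $\theta$.

Theorem 2 is sharp in two respects. It fails at $\theta=1$, by Theorem 1. Its order $\sqrt N$ matches the sufficient condition stated before Proposition 1.

## IV. Time-Varying Games

In this section, the constants in $O(\cdot)$ may depend on $N$, the dimensions, the fixed parameters, the first game and $x_1$. They do not depend on $T$ or on how the games vary. We first consider the type of game used in the experiments of [1], where the own curvature is fixed and the other coefficients change:

$$
\mathcal C_{i,t}(x)=\tfrac12\langle x_i,D_ix_i\rangle+\langle x_i,(B_tx)_i-\ell_{i,t}\rangle,\qquad\mathcal X_i=\mathbb R^{n_i}.\tag{17}
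$$

Here each $D_i$ is symmetric. The couplings $B_t$ may change arbitrarily fast.

**Theorem 3.** *Suppose that every game (17) is $m$-strongly monotone and satisfies (R), with $m>\sqrt3L$. Then, under the uniform order,*

$$
\mathbb E\,\mathrm{Err}(T)+\sum_i\mathbb E\,\mathrm{DR}_i(T)=O(1+V_T).
$$

*Proof.* Let $D=\operatorname{diag}(D_i)$, $H_t=D^{-1/2}B_tD^{-1/2}$, $F_t=I+H_t$ and $\xi_t=D^{1/2}(x_t-x_t^*)$. With $\Pi_i$ the projection onto block $i$,

$$
\xi_{t+1}=(I-\Pi_{i_t}F_t)\xi_t+D^{1/2}(x_t^*-x_{t+1}^*).\tag{18}
$$

Put $M=mD^{-1}\preceq I$, $\kappa=L/m$ and $p=1/N$. Dropping the index $t$, the assumptions give

$$
F+F^\top\succeq2M,\qquad(HH^\top)_{ii}\preceq\kappa^2M_{ii},\qquad HH^\top\preceq(N-1)\kappa^2M.
$$

The homogeneous part of (18) maps a second-moment matrix $P$ to

$$
\mathcal T(P)=P-p(FP+PF^\top)+p\operatorname{Diag}(FPF^\top),
$$

where $\operatorname{Diag}$ keeps the diagonal blocks. Fix $\tau\in(\kappa^2,\frac13)$ and let

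$$
\mathcal K=\{P:\ 0\preceq P\preceq I,\ \ P_{ii}\preceq\tau M_{ii}\text{ for all }i\}.
$$

For $P\in\mathcal K$, the diagonal blocks satisfy

$$
\mathcal T(P)_{ii}=(1-p)P_{ii}+p(HPH^\top)_{ii}\preceq\big((1-p)\tau+p\kappa^2\big)M_{ii}.
$$

We also have $(FPF^\top)_{ii}\preceq2P_{ii}+2(HPH^\top)_{ii}\preceq4\tau M_{ii}$. Using $FF^\top=F+F^\top-I+HH^\top$, we get

$$
\mathcal T(P)\preceq(I-pF)(I-pF)^\top+4p\tau M\preceq I-p\big(2-p-(5-p)\tau\big)M.
$$

The last bracket is positive because $p\le\frac12$ and $\tau<\frac13$. Hence $\mathcal T(\mathcal K)\subseteq\chi^2\mathcal K$ for some $\chi\in(0,1)$ that does not depend on $t$.

The set $\mathcal K$ contains $\tau\lambda_{\min}(M)vv^\top$ for every unit vector $v$. So a product of $j$ consecutive random matrices in (18) maps any fixed $v$ to a vector of root mean square norm $O(\chi^j\|v\|)$. Unrolling (18) and applying Minkowski's inequality gives

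$$
(\mathbb E\|\xi_t\|^2)^{1/2}=O\Big(\chi^{t-1}+\sum_{s<t}\chi^{t-1-s}\|x_{s+1}^*-x_s^*\|\Big).
$$

Young's convolution inequality yields $\sum_{t\le T}\mathbb E\|\xi_t\|^2=O(1+V_T)$, which bounds the tracking error. The total regret at episode $t$ is $\frac12\|F_t\xi_t\|^2\le\frac12(1+\rho)^2\|\xi_t\|^2$, which bounds the regret. ∎

No deterministic order has such a guarantee beyond the condition of [1].

**Proposition 2.** *Let $m\le L\sqrt{N-1}$. For every deterministic order, there are $m$-strongly monotone scalar games (17) satisfying (R) and (C), and an initial point, with $V_T=0$ and $\mathrm{Err}(T)=NT$.*

*Proof.* Let $D=mI$ and $\ell_{i,t}=0$. For $i=i_t$ and $j\ne i$, set $(B_t)_{ji}=-(B_t)_{ij}=m/(N-1)$, and let all other entries vanish. Then $B_t$ is skew-symmetric, its rows and columns have norm at most $m/\sqrt{N-1}\le L$, and $x_t^*=0$. At the profile $(1,\dots,1)$, the mover's best response is $1$. This profile therefore never changes. ∎

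We finally allow constraints and time-varying own costs.

**Theorem 4.** *Suppose that the games have common action sets and common parameters $m,L,\nu$, and satisfy (C). Suppose also that all of them satisfy condition (a) of Theorem 1, or all satisfy condition (b). Then $V_T=O(W_T)$ and, under the uniform order,*

$$
\mathbb E\,\mathrm{Err}(T)+\sum_i\mathbb E\,\mathrm{DR}_i(T)=O(1+W_T).
$$

*Proof.* We give the functions in (3) a time index. In the coordinates of Theorem 1, inequalities (7) imply $\|y\|\le\rho\|\delta\|$ and $\|y\|\le\rho\|x\|$. Thus, in game $t$,

$$
\|x-x_t^*\|\le(1+\rho)\|\delta\|,\qquad\|\delta\|\le(1+\rho)\|x-x_t^*\|.\tag{19}
$$

By definition, $|\Gamma_{t+1}-\Gamma_t|\le2w_t$, so $\Gamma_t(x_{t+1}^*)\le2w_t$. Let $\Delta=x_{t+1}^*-x_t^*$. Then (7) and (19) give

$$
\|\Delta\|^2\le4(1+\rho)^2w_t/m,\tag{20}
$$

which proves $V_T=O(W_T)$.

Next, the form (1) gives the identities

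$$
\sum_i\big(\mathcal C_{i,t+1}(x_{i,t+1}^*,x_{-i})-\mathcal C_{i,t+1}(x_{i,t}^*,x_{-i})\big)=\langle\Delta,B_{t+1}(x-x_{t+1}^*)\rangle-\Phi_{t+1}(x_t^*),
$$

$$
\sum_i\big(\mathcal C_{i,t}(x_i,x_{-i,t+1}^*)-\mathcal C_{i,t}(x_{t+1}^*)\big)=\Phi_t(x)-\Phi_t(x_{t+1}^*)+\langle x-x_{t+1}^*,B_t\Delta\rangle.
$$

Since $\Phi_t,\Phi_{t+1}\ge0$, both $Q_{t+1}(x)-Q_t(x)$ and $\Phi_{t+1}(x)-\Phi_t(x)$ are at most $2w_t+\rho m\|\Delta\|\|x-x_{t+1}^*\|$. Using $|\gamma|\le m$, we obtain

$$
U_{t+1}(x)\le U_t(x)+3w_t+(1+\rho)m\|\Delta\|\big(\|x-x_t^*\|+\|\Delta\|\big).
$$

By Young's inequality, (4) and (20), the right side is at most $(1+\lambda/2)U_t(x)+O(w_t)$. Together with (5), this gives

$$
\mathbb E\,U_{t+1}(x_{t+1})\le(1-\lambda/2)\,\mathbb E\,U_t(x_t)+O(w_t).
$$

Summing over $t$ and using (4) proves $\mathbb E\,\mathrm{Err}(T)=O(1+W_T)$.

For the regret, (9) and (19) give

$$
\mathbb E\,\Gamma_{t+1}(x_{t+1})\le(1-1/N)\,\mathbb E\,\Gamma_t(x_t)+2w_t+O\big(\mathbb E\|x_t-x_t^*\|^2\big).
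$$

Sum over $t$ and use $\sum_i\mathrm{DR}_i(T)=\sum_{t\le T}\Gamma_t(x_t)$. ∎

**Remark 2.** The regret bound of [1] for simultaneous moves contains a term $\sqrt{TV_T}$ in addition to the function variation. Theorems 3 and 4 have no such term, and they allow $\rho$ to be of order $\sqrt N$. On the other hand, [1] allows nonlinear coupling.

## V. Numerical Example

We compare three update rules on one game, using closed formulas rather than simulation. Take the game of Proposition 1(ii) with $N=101$, $m=1$ and $b=0.05$. Then $L=0.5$ and $\rho=5$.

Simultaneous best responses iterate the matrix $-B$. This matrix is skew-circulant, with spectral radius $b\cot\frac{\pi}{2N}\approx3.2$. The best response map is therefore not a contraction in any norm. Round robin also diverges: from the profile $(1,\dots,1)$, every action has modulus at least $5^k$ after $k$ sweeps.

For the uniform order, $\Gamma(x)=\frac12\|\delta\|^2=\frac12(\|x\|^2+\|Bx\|^2)$. Every column of $B$ has norm exactly $L$, so (9) is an equality and

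$$
\mathbb E\,\Gamma(x_t)=\Big(1-\frac{1-L^2}N\Big)^{t-1}\Gamma(x_1).
$$

The expected gap is multiplied by about $0.47$ every $101$ episodes. The formula holds for every $b$ and $N$, so in this family mean-square convergence is lost exactly at $L=m$.

## VI. Conclusion

For games with bilinear coupling, the factor $\sqrt{N-1}$ in the convergence condition depends on the order of moves. Independent uniform turns remove it, and any fixed bias against recent movers restores it. The uniform order also tracks time-varying equilibria under conditions that do not involve $N$. For time-invariant games, the critical value of $m/L$ is exactly $1$ under uniform curvature. Without that assumption, we have shown only that it lies in $[1,\sqrt2]$. Our positive results do not cover nonlinear coupling.
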